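\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\widehat\rho_n^{(pen)}}
\newcommand{\penn}{\widehat\rho_n^{(pen,n)}}
\newcommand{\phys}{\widehat\rho_n^{(phys)}}

\begin{document}

\title{Elementary proofs of the error bounds for spectral thresholding quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low rank quantum state can be estimated from Pauli basis measurements by computing the least squares estimator and discarding its small eigenvalues. Butucea, Gu\c{t}\u{a} and Kypraios gave an oracle inequality for this procedure, a risk bound for its ``physical'' variant, and a minimax lower bound. We give short, self-contained proofs of all three. The two upper bounds must be taken in corrected form: up to a logarithm, the rate for $N$ samples of a rank $r$ state of $k$ ions is $r3^k/N$. The originally printed rate $r2^k/N$ is false, and we include a counterexample. The oracle inequality is obtained by summing the error over a well chosen orthonormal basis, which also lowers its leading constant to one. The concentration bound behind it uses the Cauchy--Schwarz inequality in place of Lieb's concavity theorem. The lower bound is proved with its original constant, and in a form valid for every $N$, from a single identity for the posterior mean.
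\end{abstract}

\section{Introduction}

State tomography is the standard way of checking what an ion trap experiment has prepared. The number of unknown parameters grows exponentially with the number of ions, but the states of interest often have few significant eigenvalues. It is therefore natural to look for estimators whose error adapts to the rank. Two such estimators were analysed by Butucea, Gu\c{t}\u{a} and Kypraios \cite{BGK}, and the aim of this paper is to simplify that analysis. Statement numbers and constants from \cite{BGK} refer to its arXiv version.

In multiple ions tomography, the unknown state $\rho$ of $k$ ions is a density matrix of dimension $d=2^k$. Each of the $3^k$ Pauli bases is measured $n$ times, so that $N=n3^k$ samples are used. The \emph{rank-penalised estimator} deletes the small eigenvalues of the least squares estimator (LSE). The \emph{physical estimator} also shifts the remaining ones so as to produce a state. The main result of \cite{BGK}, Theorem 1, is an oracle inequality for the first estimator. Its companions are a risk bound for the second (Theorem 2) and an asymptotic minimax lower bound (Theorem 3). We keep this numbering.

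\emph{Theorems 1 and 2 of \cite{BGK} are false as printed.} They use the noise level $\nu^2=(2d/N)\log(2d/\varepsilon)$. This comes from a variance calculation in which the Pauli words with $\ell$ identity factors are counted as $\binom k\ell$, whereas there are $\binom k\ell3^{k-\ell}$ of them. The need for a correction is known: the authors published a corrigendum \cite{Corr}, and a concentration bound with $3^k/N$ in place of $d/N$ is proved in \cite{GKKT}. We work with
\[
\nu^2=(2+o(1))\,\frac{3^k}{N}\log\frac{2d}{\varepsilon},
\]
and Proposition \ref{prop:false} shows that the factor $3^k$ is unavoidable for these estimators, even for a pure product state. A smaller adjustment concerns the threshold in Theorem 1. That theorem has a free parameter $\theta$, and its original proof requires the threshold to be $\sqrt{1+\theta}$ times the noise level, as in \cite[Corollary 5]{ABHMM}. We prove it for this threshold, and also show that the single threshold $3\nu$ serves all $\theta$ at once. Theorem 3 needs no correction.

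The shortest previous route to the corrected Theorem 1 that we know has three parts. The first is the tensor product calculation of the moments of the LSE in \cite{GKKT}, which we reproduce. The second is the matrix Bernstein inequality of \cite{Tropp}, which rests on Lieb's concavity theorem. We derive that inequality, with the same constants, from Cauchy--Schwarz and a three-term recursion. The third is the oracle inequality of \cite{BSW,ABHMM}. Its proof identifies the estimator as the minimiser of a penalised criterion, bounds a cross term by norm duality, and absorbs it with two weighted Young inequalities. We replace this by a direct comparison: the error matrix is dominated by $\rho$ on every retained vector and on every discarded vector. Summing over a basis gives a stronger inequality in a few lines.

For Theorem 3, the proof in \cite{BGK} combines the van Trees inequality \cite{GL} with operator convexity and a long Weingarten calculation. That calculation can be avoided by bounding only the trace of the Fisher information, following Gill and Massar \cite{GM}. Nayak and Zhou \cite{NZ} do this for the same family of states, and then apply van Trees in local coordinates with a smoothly truncated prior. We keep the trace calculation, and replace the coordinates, the truncated prior and the appeal to van Trees by one exact identity.

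Several of the underlying ideas come from earlier work. Splitting a random variable into creation, annihilation and number parts is classical in quantum probability \cite{HP,Meyer}. Moment bounds for operator series go back at least to \cite{Buchholz}, and the Fock space approach to matrix concentration is developed by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}. We apply this method to bounded independent summands and claim no priority for it. Other arguments that avoid Lieb's theorem, with larger constants, are given in \cite{Oliveira,MJCFT,TroppEl}. Integration by parts against Haar measure was used for subspace estimation by Wahl \cite{Wahl}, and our lower bound is an instance of this invariant form of the van Trees argument. Oracle inequalities with leading constant one are known for soft thresholding \cite{KLT}. We are not aware of an earlier statement of Lemma \ref{lem:oracle}, which concerns hard thresholding.

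Section \ref{sec:model} fixes the model and section \ref{sec:ls} treats the LSE. The upper bounds are in section \ref{sec:upper} and the lower bound is in section \ref{sec:lower}. Proofs not given there are in the Appendix.

\section{Multiple ions tomography}\label{sec:model}

For one ion, the Pauli observable $\sigma_s$, $s\in\{x,y,z\}$, has eigenprojections $P^s_o=(\one+o\sigma_s)/2$, $o=\pm1$. For $k\ge1$ ions, the setting ${\bf s}\in\{x,y,z\}^k$ yields the outcome ${\bf o}\in\{\pm1\}^k$ with probability $\Tr(\rho P^{\bf s}_{\bf o})$, where $P^{\bf s}_{\bf o}=\bigotimes_jP^{s_j}_{o_j}$. We number the measurements $i=1,\dots,N$, each setting being used $n$ times, and write $P_i$ for the rank one projection observed in measurement $i$. The data $D=(P_1,\dots,P_N)$ have independent entries.

We write $\|\cdot\|$ for the norm of a vector or the operator norm, $\|\cdot\|_2$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. The eigenvalues of $\rho$ are $\lambda_1\ge\dots\ge\lambda_d$, and $\mathcal S_{d,r}$ is the set of states of rank $r$.

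The Pauli structure enters through the one-ion identity
\[
\Phi(B):=\sum_{s,o}\Tr(BP^s_o)P^s_o=B+\Tr(B)\one ,
\]
which is immediate for $B=\one,\sigma_x,\sigma_y,\sigma_z$. The map $\Phi$ is invertible. The matrix $X^s_o:=3P^s_o-\one$ has eigenvalues $2$ and $-1$, and satisfies $\Phi(X^s_o)=3P^s_o$ and $(X^s_o)^2=3P^s_o+\one$. Since $\sum_{s,o}\Tr(BP^s_o)=3\Tr B$, we get
\begin{equation}\label{eq:one}
\frac13\sum_{s,o}\Tr(BP^s_o)X^s_o=B,\qquad
\frac13\sum_{s,o}\Tr(BP^s_o)(X^s_o)^2=B+2\Tr(B)\one .
\end{equation}

\section{The least squares estimator}\label{sec:ls}

The LSE, denoted here by $L$, is the selfadjoint matrix for which the numbers $\Tr(LP^{\bf s}_{\bf o})$ are closest to the observed frequencies in Euclidean distance. Its normal equation is $\Phi^{\otimes k}(L)=\frac1n\sum_iP_i$. Hence
\[
L=\frac1N\sum_{i=1}^NX_i,\qquad\text{where } X_i=\bigotimes_jX^{s_j}_{o_j}\ \text{ if }P_i=P^{\bf s}_{\bf o}.
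\]
In particular $\Tr L=1$, so the preliminary normalisation in \cite{BGK} has no effect. As in \cite{GKKT}, the tensor powers of the linear maps in \eqref{eq:one} give
\begin{equation}\label{eq:moments}
\E L=\rho,\qquad
\frac1N\sum_i\E X_i^2=\sum_{J\subset\{1,\dots,k\}}2^{|J|}\,\Tr_J(\rho)\otimes\one_J\le3^k\one .
\end{equation}
The inequality holds because each partial trace $\Tr_J(\rho)$ is a state.

For $\varepsilon\in(0,1)$ we define the noise level $\nu=\nu(\varepsilon)$ as the positive solution of
\begin{equation}\label{eq:nu}
\nu^2=(2+\nu)\,\frac{3^k}{N}\log\frac{2d}{\varepsilon}.
\end{equation}
In \cite{BGK} it is assumed that $\nu\to0$, and then the prefactor tends to $2$. Keeping the exact root makes our statements valid at finite $n$ and $k$.

\begin{prop}\label{prop:ls}
For every state $\rho$, the error $\delta:=\|L-\rho\|$ satisfies
\[
\PP_\rho(\delta\le\nu)>1-\varepsilon,\qquad \E_\rho\min\{\delta,1\}^2\le3\nu^2 .
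\]
\end{prop}
\noindent\emph{Proof.} See Appendix \ref{app:ls}.

\section{Rank-penalised and physical estimators}\label{sec:upper}

Let $L=\sum_j\widehat\lambda_j|\widehat\psi_j\rangle\langle\widehat\psi_j|$ be a spectral decomposition, with $\widehat\lambda_1\ge\dots\ge\widehat\lambda_d$.

\subsection{Rank-penalised estimator}

The estimator with threshold $\tau$, or equivalently with rank penalty $\tau^2$, is
\[
\pen=\sum_{j:\,|\widehat\lambda_j|\ge\tau}\widehat\lambda_j|\widehat\psi_j\rangle\langle\widehat\psi_j| .
\]
Its analysis reduces to the following deterministic statement.

\begin{lem}\label{lem:oracle}
Suppose that $\|L-\rho\|\le\nu<\tau$, and let $a=\max\{1,\nu/(\tau-\nu)\}$. Then for every matrix $T$ of rank at most $\kappa$,
\[
\|\pen-\rho\|_2^2\le a^2\|\rho-T\|_2^2+\big(\nu^2+(\tau+\nu)^2\big)\kappa .
\]
\end{lem}

\begin{proof}
Let $\Delta=\pen-\rho$, let $V$ be the span of the retained eigenvectors, and let $u$ be a unit vector.
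\begin{itemize}
\item If $u\in V$, then $\pen u=Lu$ and $\|Lu\|\ge\tau$. Thus $\|\Delta u\|\le\nu$ and $\|\rho u\|\ge\tau-\nu$.
\item If $u\in V^\perp$, then $\pen u=0$ and $\|Lu\|\le\tau$. Thus $\|\Delta u\|=\|\rho u\|\le\tau+\nu$.
\end{itemize}
In both cases $\|\Delta u\|\le a\|\rho u\|$. Since $\ker T$ has codimension at most $\kappa$, each of $V$ and $V^\perp$ has an orthonormal basis with at most $\kappa$ vectors outside $\ker T$. Compute $\|\Delta\|_2^2=\sum_u\|\Delta u\|^2$ over the union of these bases. The vectors outside $\ker T$ contribute at most $\kappa\nu^2+\kappa(\tau+\nu)^2$. The others satisfy $\rho u=(\rho-T)u$, so they contribute at most $a^2\|\rho-T\|_2^2$.
\end{proof}

\begin{theorem}\label{thm:pen}
Let $\theta>0$, $c(\theta)=1+2/\theta$ and $\varepsilon\in(0,1)$. Let $\nu$ be given by \eqref{eq:nu}, and choose any threshold $\tau\ge\min\{\sqrt{1+\theta},3\}\,\nu$. Then for every state $\rho$, with probability larger than $1-\varepsilon$,
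\[
\|\pen-\rho\|_2^2\le\min_{\kappa=1,\dots,d}\Big\{c(\theta)^2\sum_{j>\kappa}\lambda_j^2+2c(\theta)\tau^2\kappa\Big\}.
\]
If $\tau\ge3\nu$, the same holds with $c(\theta)$ replaced by $1$.
\end{theorem}

\begin{proof}
On the event $\delta\le\nu$ of Proposition \ref{prop:ls}, apply Lemma \ref{lem:oracle} with $T$ the truncation of $\rho$ to its $\kappa$ largest eigenvalues. It remains to compare constants. If $\tau\ge3\nu$, then $a=1$ and $\nu^2+(\tau+\nu)^2\le\frac{17}9\tau^2$. If $\tau^2\ge(1+\theta)\nu^2$, then
\[
\frac{\nu}{\tau-\nu}\le\frac{\tau^2+\nu^2}{\tau^2-\nu^2}\le c(\theta),\qquad
\nu^2+(\tau+\nu)^2\le2\tau^2+3\nu^2\le2c(\theta)\tau^2 .\qedhere
\]
\end{proof}

The result passes to the state $\penn$ which is closest to $\pen$ in Frobenius norm.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:pen}, let $\rho\in\mathcal S_{d,r}$. Then $\|\penn-\rho\|_2^2\le2c(\theta)r\tau^2$ with probability larger than $1-\varepsilon$, and $\E_\rho\|\penn-\rho\|_2^2\le32\,r\tau^2$.
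\end{corollary}
\noindent\emph{Proof.} See Appendix \ref{app:cor}.

\subsection{Physical threshold estimator}

Assume that $4\nu<1$, so that there are states whose non-zero eigenvalues all exceed $4\nu$. The algorithm of \cite{BGK} produces such a state from $L$. It repeatedly removes the smallest eigenvalue and restores the trace by a common shift of the others, until those that remain exceed $4\nu$. In closed form, put
\[
t_m=\frac1m\Big(1-\sum_{j\le m}\widehat\lambda_j\Big),\qquad
\widehat r=\max\{m:\widehat\lambda_m+t_m>4\nu\}.
\]
The set is not empty because $\widehat\lambda_1+t_1=1$. The output is
\[
\phys=\sum_{j\le\widehat r}(\widehat\lambda_j+t_{\widehat r})|\widehat\psi_j\rangle\langle\widehat\psi_j| .
\]
This is the estimator analysed in the proof in \cite{BGK}. That paper also describes it as the closest state to $L$ with spectrum in $\{0\}\cup(4\nu,1]$. This set of states is not closed in general, so we take the algorithm as the definition. We check in the Appendix that the two descriptions agree on the event used in part (i) below.

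\begin{theorem}\label{thm:phys}
Let $\varepsilon\in(0,1)$, and suppose that $\nu$ in \eqref{eq:nu} is smaller than $1/4$.

(i) If $\rho\in\mathcal S_{d,r}$ and $\lambda_r>8\nu$, then with probability larger than $1-\varepsilon$,
\[
\widehat r=r\qquad\text{and}\qquad\|\phys-\rho\|_2^2\le8r\nu^2 .
\]

(ii) With no condition on $\lambda_r$,
\[
\sup_{\rho\in\mathcal S_{d,r}}\E_\rho\|\phys-\rho\|_2^2\le304\,r\nu^2\le684\,\frac{r3^k}{N}\log\frac{2d}{\varepsilon}.
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix \ref{app:phys}.

\medskip
The constant $8$ in the error bound of (i) replaces $48$ in \cite{BGK}.

\subsection{Dependence on the number of ions}

All the above estimators commute with $L$. This alone forces the factor $3^k$.

\begin{prop}\label{prop:false}
Fix $k$ and let $\rho=(P^z_{+1})^{\otimes k}$. Every sequence of estimators $\widehat\rho_n$ that commute with $L$ satisfies
\[
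\liminf_{n\to\infty}\PP_\rho\Big(\|\widehat\rho_n-\rho\|_2^2>\frac{3^k}{8N}\Big)\ge\frac1{12}.
\]
\end{prop}
\noindent\emph{Proof.} See Appendix \ref{app:false}.

\medskip
For this state, the printed Theorems 1 and 2 of \cite{BGK} assert a square error of at most $C(2^k/N)\log(2^{k+1}/\varepsilon)$ with probability larger than $1-\varepsilon$, where $C$ does not depend on $k$. For any fixed $\varepsilon<1/12$ this fails once $k$, and then $n$, are large enough.

\section{Lower bound for states of given rank}\label{sec:lower}

Let $R_{minmax}(r,k;n)=N\inf_{\widehat\rho_n}\sup_{\rho\in\mathcal S_{d,r}}\E_\rho\|\widehat\rho_n-\rho\|_2^2$, where the infimum runs over all estimators.

\begin{theorem}\label{thm:lower}
For all $n,k\ge1$ and $1\le r\le d$,
\[
R_{minmax}(r,k;n)\ge2r(d-r)\,\frac{N}{N+4dr^2}.
\]
In particular, $\liminf_{n\to\infty}R_{minmax}(r,k;n)\ge2r(d-r)$.
\end{theorem}

\begin{proof}
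We may assume that $r<d$. As in \cite{BGK}, take $\rho=\Pi/r$, where $\Pi$ is drawn from the unitarily invariant distribution $\pi$ on projections of rank $r$. Expectations now refer to the pair $(\Pi,D)$. The posterior mean $\widehat\Pi=\E(\Pi\,|\,D)$ minimises the mean square error. The maximum risk of any estimator is therefore at least
\[
\beta:=r^{-2}\,\E\|\widehat\Pi-\Pi\|_2^2=r^{-2}\big(r-\E\Tr\widehat\Pi^2\big).
\]
For almost every $\Pi$ all outcome probabilities are positive, so we can define
\[
G=\sum_{i=1}^N\frac{P_i}{\Tr(\Pi P_i)},\qquad W=(\one-\Pi)G\,\Pi .
\]
We condition $W$ first on the state and then on the data.

Given $\Pi$, the $N$ summands of $W$ are independent. They are centred, because $\sum_{\bf o}(\one-\Pi)P^{\bf s}_{\bf o}\Pi=0$. For a rank one projection $P$ we have $\|(\one-\Pi)P\Pi\|_2^2=\Tr((\one-\Pi)P)\Tr(\Pi P)$. Hence each summand has mean square norm $r^{-1}\sum_{\bf o}\Tr((\one-\Pi)P^{\bf s}_{\bf o})=(d-r)/r$, and
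\begin{equation}\label{eq:W2}
\E\|W\|_2^2=N(d-r)/r .
\end{equation}

Now fix $D$. Its likelihood $p(\Pi)=\prod_i\big(\Tr(\Pi P_i)/r\big)$ is a polynomial in $\Pi$. For selfadjoint $H$, the integral $\int p(\Pi)\,\Pi\,d\pi$ is unchanged when $\Pi$ is replaced by $e^{{\rm i}tH}\Pi e^{-{\rm i}tH}$ in the integrand. Differentiating at $t=0$ gives
\[
\int p(\Pi)\Big([H,\Pi]+\Tr\big(H[\Pi,G]\big)\,\Pi\Big)\,d\pi=0 .
\]
Multiply on the left by $H$, and sum as $H$ runs over the $d^2$ Pauli words divided by $\sqrt d$. This orthonormal basis satisfies $\sum_HHBH=\Tr(B)\one$ and $\sum_H\Tr(HB)H=B$. The bracket therefore becomes $d\,\Pi-r\one+[\Pi,G]\Pi$. Since $[\Pi,G]\Pi=-W$, we have shown that
\begin{equation}\label{eq:WD}
\E(W\,|\,D)=d\,\widehat\Pi-r\one .
\end{equation}

Put $q=r(d-r)$. From \eqref{eq:WD} and $\Tr(\Pi W)=0$,
\[
\E\Tr\big((\widehat\Pi-\Pi)W\big)=d\,\E\Tr\widehat\Pi^2-r^2=q-dr^2\beta .
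\]
The right side is real, so $W$ may be replaced on the left by $(W+W^*)/2$. This matrix has square norm $\|W\|_2^2/2$, because $W^2=0$. By Cauchy--Schwarz and \eqref{eq:W2},
\[
q^2-2qdr^2\beta\le(q-dr^2\beta)^2\le r^2\beta\cdot\frac{N(d-r)}{2r}=\frac{Nq\beta}{2}.
\]
Dividing by $q$ gives $\beta\ge2q/(N+4dr^2)$.
\end{proof}

\section{Conclusions and outlook}

The error bounds for spectral thresholding follow from a one-ion identity, elementary linear algebra and Cauchy--Schwarz. The resulting statements hold at finite sample size, and the oracle inequality has leading constant one as soon as the threshold is twice the noise level.

The upper bounds use the measurement design only through $\Tr L=1$, the norm of $X_i$ and \eqref{eq:moments}, while the lower bound applies to any fixed sequence of orthonormal bases. For $r\le d/2$ the corrected upper bounds exceed the lower bound by a factor $(3/2)^k$, apart from the logarithm. The minimax optimality announced in \cite{BGK} therefore does not follow, and we do not claim it. By Proposition \ref{prop:false}, an estimator whose asymptotic risk on pure states is of smaller order than $3^k/N$ must change the eigenvectors of the LSE.

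\section{Appendix}

\subsection{Lemma on sums of independent matrices}

The following is the matrix Bernstein inequality of \cite{Tropp}, for summands with finitely many values.

\begin{lem}\label{lem:bern}
Let $Y_1,\dots,Y_N$ be independent, centred, selfadjoint $d\times d$ random matrices, each taking finitely many values. Suppose that $\|Y_i\|\le R$ and $\sum_i\E Y_i^2\le v\one$, with $R,v>0$. Then $S=\sum_iY_i$ satisfies
\[
\PP(\|S\|\ge x)\le2d\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big),\qquad x>0 .
\]
\end{lem}

\begin{proof}
Let $\mathcal H$ be the space of $\mathbb C^d$-valued functions of $(Y_1,\dots,Y_N)$, with inner product $\langle f,h\rangle=\E(f^*h)$. Let $A_i$ be the operator that averages over $Y_i$, and let $Q_i=\one-A_i$. These are commuting orthogonal projections. Write $\mathcal H_\ell$ for the eigenspace of $\sum_iQ_i$ with eigenvalue $\ell=0,1,\dots$. Thus $\mathcal H_0$ consists of the constants, and $\sum_i\|Q_ih\|^2=\ell\|h\|^2$ for $h\in\mathcal H_\ell$.

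Multiplication by $Y_i$ commutes with $Q_j$ for $j\ne i$, and $A_iY_iA_i=0$ because $Y_i$ is centred. So, as an operator on $\mathcal H$,
\[
S=C+K+C^*,\qquad C=\sum_iQ_iY_iA_i,\qquad K=\sum_iQ_iY_iQ_i ,
\]
where $C$ maps $\mathcal H_{\ell-1}$ into $\mathcal H_\ell$, and $K$ is selfadjoint and preserves $\mathcal H_\ell$. Put $V_i=\E Y_i^2$. Since $A_if$ is independent of $Y_i$,
\[
\|Y_iA_if\|^2=\|V_i^{1/2}A_if\|^2=\|A_iV_i^{1/2}f\|^2\le\langle f,V_if\rangle .
\]
For unit vectors $f\in\mathcal H_{\ell-1}$ and $h\in\mathcal H_\ell$, Cauchy--Schwarz now gives
\[
|\langle h,Cf\rangle|^2\le\sum_i\|Q_ih\|^2\sum_i\|Y_iA_if\|^2\le\ell v,\qquad
|\langle h,Kh\rangle|\le R\sum_i\|Q_ih\|^2=\ell R .
\]
Fix a constant unit vector $u$, and let $a_{m,\ell}$ be the norm of the component of $S^mu$ in $\mathcal H_\ell$. The last two bounds show that
\begin{equation}\label{eq:rec}
a_{m+1,\ell}\le\sqrt{\ell v}\;a_{m,\ell-1}+\ell R\,a_{m,\ell}+\sqrt{(\ell+1)v}\;a_{m,\ell+1},
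\end{equation}
where the first term is absent for $\ell=0$.

The corresponding equality can be solved explicitly. Set
\[
g(t)=\frac{e^{Rt}-1}{R},\qquad M(t)=\exp\Big(v\int_0^tg\Big),\qquad F_\ell=\sqrt{\frac{v^\ell}{\ell!}}\;g^\ell M .
\]
From $g'=1+Rg$ and $M'=vgM$ we get
\[
F_\ell'=\sqrt{\ell v}\,F_{\ell-1}+\ell R\,F_\ell+\sqrt{(\ell+1)v}\,F_{\ell+1}.
\]
Moreover $F_\ell(0)=a_{0,\ell}$, both being $1$ for $\ell=0$ and $0$ otherwise. Induction on $m$ in \eqref{eq:rec} yields $a_{m,\ell}\le F_\ell^{(m)}(0)$. Since $a_{m,0}=\|(\E S^m)u\|$ and $u$ is arbitrary, $\|\E S^m\|\le M^{(m)}(0)$. Summing the Taylor series, for $0<t<3/R$,
\[
\E e^{t\|S\|}\le\E\Tr(e^{tS}+e^{-tS})\le2dM(t)\le2d\exp\Big(\frac{vt^2/2}{1-Rt/3}\Big).
\]
The last step uses $\int_0^tg=\sum_{j\ge2}R^{j-2}t^j/j!$ and $j!\ge2\cdot3^{j-2}$. Markov's inequality with $t=x/(v+Rx/3)$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ls}}\label{app:ls}

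Let $Y_i=(X_i-\E X_i)/N$. By \eqref{eq:moments}, $\sum_iY_i=L-\rho$ and $\sum_i\E Y_i^2\le N^{-2}\sum_i\E X_i^2\le\one/n$. Also $\|Y_i\|\le2^{k+1}/N\le4/(3n)$. Lemma \ref{lem:bern} gives
\[
\PP_\rho(\delta\ge x)<2d\exp\Big(-\frac{nx^2}{2+x}\Big),\qquad x>0 .
\]
At $x=\nu$ the right side equals $\varepsilon$. For $x\le1$ it is at most $2de^{-nx^2/3}$. Since $\log(2d)>1$,
\[
\E_\rho\min\{\delta,1\}^2\le\int_0^\infty\min\{1,2de^{-ny/3}\}\,dy=\frac{3}{n}\big(1+\log(2d)\big)\le\frac6n\log\frac{2d}\varepsilon\le3\nu^2 .
\]
\qed

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

We first recall a standard fact. Let $\sigma$ be any state, let $\rho\in\mathcal S_{d,r}$, and put $\Delta=\sigma-\rho$. The quadratic form of $\Delta$ is non-negative on $\ker\rho$, so $\Delta$ has at most $r$ negative eigenvalues. As $\Tr\Delta=0$, their moduli add up to $\|\Delta\|_1/2$. Therefore
\begin{equation}\label{eq:states}
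\|\Delta\|_1\le2\sqrt r\,\|\Delta\|_2,\qquad
\|\Delta\|_2^2\le\|\Delta\|\,\|\Delta\|_1\le2r\|\Delta\|^2 .
\end{equation}
We also have $\|\Delta\|\le1$.

Now take $\sigma=\penn$. Since it is the projection of $\pen$ onto a convex set containing $\rho$,
\[
\|\Delta\|_2^2\le\Tr\big((\pen-\rho)\Delta\big).
\]
Cauchy--Schwarz gives $\|\Delta\|_2\le\|\pen-\rho\|_2$, and Theorem \ref{thm:pen} with $\kappa=r$ proves the first claim. The right side of the display is also at most $\|\pen-\rho\|\,\|\Delta\|_1\le(\tau+\delta)\|\Delta\|_1$. By \eqref{eq:states}, $\|\Delta\|_2^2\le4r(\tau+\delta)^2$. Together with $\|\Delta\|_2^2\le2r$ this gives
\[
\|\Delta\|_2^2\le8r\big(\tau^2+\min\{\delta,1\}^2\big).
\]
The second claim follows from Proposition \ref{prop:ls} and $\nu<\tau$. \qed

\subsection{Proof of Theorem \ref{thm:phys}}\label{app:phys}

Weyl's inequality \cite{HJ} states that the ordered eigenvalues of two selfadjoint matrices differ by at most the operator norm of their difference. Thus $|\widehat\lambda_j-\lambda_j|\le\delta$ for all $j$. Consequently $\widehat\lambda_m\ge-\delta$ and $t_m\ge-\delta$ for all $m$, and $|t_m|\le\delta$ for $m\ge r$. Note also that the eigenvalues of $\phys-L$ are $t_{\widehat r}$ and the numbers $-\widehat\lambda_j$, $j>\widehat r$.

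(i) Work on the event $\delta\le\nu$. For $m>r$ we have $\widehat\lambda_m+t_m\le2\nu$, while $\widehat\lambda_r+t_r\ge\lambda_r-2\nu>4\nu$. Hence $\widehat r=r$ and $\|\phys-L\|\le\nu$. It follows that $\|\phys-\rho\|\le2\nu$, and \eqref{eq:states} gives the bound $8r\nu^2$.

(ii) We claim that $\|\phys-L\|\le8\nu+\delta$ always holds. Let $m=\widehat r$. If $m=d$ then $\phys=L$. Otherwise $\widehat\lambda_{m+1}+t_{m+1}\le4\nu$. Both terms are at least $-\delta$, so both are at most $4\nu+\delta$. The discarded eigenvalues thus lie in $[-\delta,4\nu+\delta]$, and
\[
-\delta\le t_m=t_{m+1}+\frac{\widehat\lambda_{m+1}+t_{m+1}}{m}\le8\nu+\delta .
\]
This proves the claim. Since $\|\phys-\rho\|\le1$, we get $\|\phys-\rho\|\le8\nu+2\min\{\delta,1\}$. By \eqref{eq:states} and Proposition \ref{prop:ls}, the risk is at most $2r(128\nu^2+24\nu^2)=304\,r\nu^2$. The final inequality follows from \eqref{eq:nu} and $2+\nu\le9/4$. \qed

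\medskip
\noindent\emph{Remark.} On the event in (i), $\phys$ is also the unique closest state to $L$ with spectrum in $\Lambda=\{0\}\cup(4\nu,1]$. Indeed, put $\mu_j=\widehat\lambda_j+t_r$. Any such state $\sigma$ has $\Tr(\sigma-L)=0$, so
\[
\|\sigma-L\|_2^2+d\,t_r^2=\sum_j\|(\sigma-\mu_j\one)\widehat\psi_j\|^2\ge\sum_j{\rm dist}(\mu_j,\Lambda)^2 .
\]
The unique point of $\Lambda$ nearest to $\mu_j$ is $\mu_j$ itself for $j\le r$. It is $0$ for $j>r$, where $\mu_j\le2\nu$. Equality therefore holds exactly when $\sigma=\phys$.

\subsection{Proof of Proposition \ref{prop:false}}\label{app:false}

Write $\rho=|\psi\rangle\langle\psi|$ with $\psi=e^{\otimes k}$ and $\sigma_ze=e$, and let $S=L-\rho$. The outcomes on different ions are independent. An ion measured along $z$ has $X^s_oe=2e$ almost surely. An ion measured along $x$ or $y$ has $\langle e,X^s_oe\rangle=1/2$ for both outcomes, and $\E X^s_oe=e/2$. So $\langle\psi,X_i\psi\rangle$ is almost surely constant, which gives $\langle\psi,S\psi\rangle=0$. Moreover, by \eqref{eq:moments},
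\[
N\,\E\|S\psi\|^2=\frac1N\sum_i\big(\E\|X_i\psi\|^2-\|\E X_i\psi\|^2\big)=3^k-\Big(\frac{4+\frac14+\frac14}{3}\Big)^k .
\]
Thus $n\,\E\|S\psi\|^2=1-2^{-k}\ge1/2$.

If $\widehat\rho_n$ commutes with $L$, then $[\widehat\rho_n-\rho,L]=[S,\rho]$. Since $S\psi\perp\psi$,
\begin{equation}\label{eq:comm}
2\|S\psi\|^2=\|[S,\rho]\|_2^2\le4\|L\|^2\,\|\widehat\rho_n-\rho\|_2^2 .
\end{equation}
The matrix $L$ is an average of $n$ bounded, independent, identically distributed matrices, one for each round of $3^k$ settings. So $\|L\|\to1$ in probability, and by the central limit theorem $\sqrt n\,S\psi$ converges in law to a centred Gaussian vector $\xi$ with the same covariance. The variable $Z=\|\xi\|^2$ is a non-negative combination of independent squared standard Gaussians. Hence $\E Z^2\le3(\E Z)^2$, and we know that $\E Z\ge1/2$. The Paley--Zygmund inequality $\PP(Z>\E Z/2)\ge(\E Z)^2/(4\E Z^2)$ gives $\PP(Z>1/4)\ge1/12$. By \eqref{eq:comm},
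\[
\liminf_{n\to\infty}\PP_\rho\Big(n\|\widehat\rho_n-\rho\|_2^2>\frac18\Big)\ge
\liminf_{n\to\infty}\PP_\rho\Big(\frac{n\|S\psi\|^2}{\|L\|^2}>\frac14\Big)\ge\frac1{12}.
\]
This is the claim, since $1/n=3^k/N$. \qed

\end{document}
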